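\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}

\title{How Many Seeds Close Positional Gaps\\ in Undirected Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an independent cascade with transmission probability $\alpha$, an individual
with $d_v$ neighbors who is not a seed misses the information with probability
at least $(1-\alpha)^{d_v}$. Any further risk comes from that individual's
position in the network. We ask how many seeds it takes, in the worst case over
simple undirected networks, to remove this further risk.

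For $n$-vertex networks with minimum degree $d\to\infty$ and
$\alpha\ge(\ln d)^5/d$, there are two sharp thresholds. With $cn/d$ optimally
placed seeds, the worst-case probability that the least advantaged individual is
missed is $1$ for $c<1$, is $(2+o(1))(1-\alpha)^d$ for $1<c<2$, and is
$(1+o(1))(1-\alpha)^d$ for $c>2$. The upper bounds are uniform in $n$, and a
randomized polynomial-time algorithm attains them without knowing $\alpha$. For
arbitrary degrees, we show that some set of
$O_{\alpha,\eta}(\sum_v 1/(d_v+1))$ seeds leaves every individual $v$ with risk
at most $(1+\eta)(1-\alpha)^{d_v}$. This rests on a separator theorem for
cascades.
\end{abstract}

\section{Introduction}

There are two ways to miss a job posting that travels by word of mouth. Your
contacts may all neglect to mention it, or the posting may never reach your part
of the network. The first risk depends only on how many contacts you have, and
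nothing short of telling you directly will remove it. The second risk depends on
where you sit in the network, and a well-placed seed can reduce it for many
people at once.

Fish et al.~\cite{fish} proposed choosing seeds so as to maximize the smallest
probability of receiving the information, which they call \emph{maximin access}.
One of their aims was that a good position should not in itself confer an
advantage. In their experiments, seeding the worst-off vertices weakens the
correlation between access and position. In their worst-case examples, which
contain long paths, access is exponentially small.

This leaves open what the aim costs. A network may be arbitrarily large, with
bottlenecks at every scale, and a guarantee of maximin access has to hold for
every last individual. How many seeds must we be prepared to spend before
position stops mattering?

\subsection{Our Work}

We measure the effect of position on a vertex $v$ by its \emph{penalty}: its
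probability of being missed, divided by the floor $(1-\alpha)^{d_v}$ that applies
to any non-seed. Making the penalty of every non-seed exactly one requires the
seeds to form a vertex cover. We show that a far smaller budget comes close.

Suppose first that everyone has at least $d$ neighbors. A disjoint union of
cliques $K_{d+1}$ needs about $n/d$ seeds, one per clique. With that budget the
risk is about twice the floor, because the seed itself may fail to tell anyone.
A second seed per clique removes the factor of two. Our main result
(Theorem~\ref{thm:main}) is that, as $d\to\infty$ and for
$\alpha\ge(\ln d)^5/d$, no network is asymptotically worse for maximin access
than this one. A single seed set works for all these values of $\alpha$. It can
be found by a preprocessing step on small cuts, followed by the Myopic heuristic
of Fish et al., run with a deliberately small transmission probability.

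When degrees vary, it is more demanding to hold each individual to their own
floor. The right budget is then of the order of $h(G)=\sum_v 1/(d_v+1)$. We
obtain this from a statement about arbitrary undirected graphs: there are $k$
seeds such that any vertex, \emph{conditioned on being missed}, lies in a
cluster of expected size at most $n/(k+1)$. The conditioning is what lets us
control exponentially small probabilities up to a constant factor.

\paragraph{Limitations}
We treat simple undirected graphs with one transmission probability. Our
thresholds concern the worst case, and a particular network may need far fewer
seeds. Theorem~\ref{thm:main} requires a very large minimum degree, and we have
optimized neither its constants nor its running time. We do not determine what
happens exactly at the two thresholds. The explicit upper bounds of
Section~\ref{sec:gaps} hold for all degrees and all $\alpha$, but they are
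existence results. We report no experiments.

\medskip
Our contributions are the following.
\begin{itemize}
\item We prove a separator theorem for cascades. It implies that
$O_{\alpha,\eta}(h(G))$ seeds bring all penalties down to $1+\eta$ in any graph.
\item For fixed $\alpha$, fixed $c>1$ and growing minimum degree, we show that
$c\,h(G)$ seeds give penalty at most $c/(c-1)+o(1)$. As $c\to1$, this is best
possible up to a factor $O_\alpha(\log\frac1{c-1})$.
\item For $d\to\infty$ and $\alpha\ge(\ln d)^5/d$, we determine the worst-case
risk of the worst-off individual under $cn/d$ seeds, including its leading
constant, for every fixed $c\ne1,2$. We give a polynomial-time algorithm that
attains it.
\end{itemize}

\subsection{Related Work}

Maximin access~\cite{fish} is an egalitarian variant of influence
maximization~\cite{kkt}. Windham et al.~\cite{windham} design fast heuristics for
it. Approximation algorithms are known for related objectives, including
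clustering of uncertain graphs~\cite{ceccarello} and improving access by adding
edges~\cite{bhaskara}. Those guarantees compare an algorithm with the optimum. Our
question is how good the optimum has to be, and we know of no earlier answer.

Two classical tools give weaker bounds. A graph with minimum degree $d$ has a
dominating set of size $n(1+\ln(d+1))/(d+1)$~\cite{alonspencer}. This costs a
logarithmic factor more than our budget, and domination by itself guarantees only
access $\alpha$. Alternatively, source location~\cite{arata} gives every vertex
$d$ edge-disjoint paths to the seeds, after which cut counting~\cite{karger}
bounds the risk by $n^{O(1)}(1-\alpha)^d$. This says nothing unless $\alpha d$ is
at least of order $\log n$. We replace the factor $n^{O(1)}$ by its optimal
constant value.

The sum $h(G)$ is the Caro--Wei bound on the independence
number~\cite{alonspencer}. Similar sums bound the number of seeds needed under
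deterministic threshold dynamics, where disjoint cliques are also
extremal~\cite{ackerman,reichman}. Random subgraphs of graphs with large minimum
degree are known to share features of $G(d+1,\alpha)$, such as long
paths~\cite{ks}.

We borrow three ideas. The counting step in our separator theorem is the argument
of Kozma and Nitzan~\cite[Lemma~2]{kn}, which rests on an inequality of van den
Berg, H\"aggstr\"om and Kahn~\cite{bhk}. Our count of large cuts adapts the
chained sequences with which Easo, Severo and Tassion~\cite{est} bound the number
of minimal cutsets by an exponential. We add an amplification step so that the
base of the exponential tends to one. Finally, our handling of small cuts is in
the spirit of Kawarabayashi and Thorup~\cite{kt}, who exploit the fact that
nontrivial small cuts of a simple graph have large sides.

\section{Definitions}\label{sec:defs}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, and let $d_v$ be the
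degree of $v$. For $W\subseteq V$, a \emph{boundary edge} of $W$ is an edge with
exactly one end in $W$, and $\partial W$ is the number of such edges.

We use the live-edge form of the independent cascade model~\cite{kkt}. Each edge
is \emph{open} independently with probability $\alpha\in(0,1)$ and
\emph{closed} with probability $\beta=1-\alpha$. We call this a \emph{sample at
rate $\alpha$}. The \emph{cluster} $C_v$ is the set of vertices joined to $v$ by
open paths. Given a seed set $S$, a set is \emph{seedless} if it is disjoint from
$S$. The \emph{risk} of $v$ is $q_v=\Pr[C_v\text{ is seedless}]$, its
\emph{access} is $p_v=1-q_v$, and the maximin welfare is
$\mu_{-\infty}(S)=\min_v p_v$.

\begin{defn}[Penalty]
The \emph{penalty} of $v$ under $S$ is $\rho_v=q_v/\beta^{d_v}$.
\end{defn}

A vertex outside $S$ is missed whenever all of its edges are closed, so its
penalty is at least one.

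\paragraph{Tools}
Harris's inequality~\cite{harris} says that increasing events are positively
correlated. We also need a conditional version~\cite[Theorem~1.3]{bhk}: if
$v\notin X$ and $f,g$ are increasing functions of $C_v$, then
\begin{equation}\label{eq:bhk}
\E[fg\mid C_v\cap X=\emptyset]\ \ge\
\E[f\mid C_v\cap X=\emptyset]\ \E[g\mid C_v\cap X=\emptyset].
\end{equation}
Our last tool is a standard comparison with the clique.

\begin{lemma}\label{lem:clique}
If $G$ has minimum degree at least $d$, then $|C_v|$ stochastically dominates the
size of the cluster of a vertex in $K_{d+1}$, sampled at the same rate.
\end{lemma}
\begin{proof}
Explore from $v$, processing one discovered vertex at a time. When $a\le d+1$
vertices have been discovered, the current vertex has at least $d+1-a$
undiscovered neighbors. Test the edges to exactly $d+1-a$ of them. No edge is
tested twice, so the number of discovered vertices evolves as it does in
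$K_{d+1}$. All discovered vertices lie in $C_v$.
\end{proof}

\section{Positional Gaps in Access}\label{sec:gaps}

An individual with a large penalty is usually missed together with others. We
first show that a few seeds can make it unusual to be missed together with
\emph{many} others. For positive vertex weights $w$, write
$w(C)=\sum_{u\in C}w(u)$.

\begin{theorem}[Separator theorem]\label{thm:sep}
For any graph $G$, any $\alpha$, any positive weights $w$, any initial seeds
$S_0$ and any $s>0$, there is a seed set $S\supseteq S_0$ with
$|S\setminus S_0|<w(V)/s$ such that
\[
\E[\,w(C_v)\mid C_v\text{ is seedless}\,]\le s\qquad\text{for every }v\notin S.
\]
\end{theorem}

Unit weights, $S_0=\emptyset$ and $s=n/(k+1)$ give the statement in the
introduction.

\begin{proof}
Consider the potential
\[
\Phi(S)=\E\sum_{\text{clusters $C$ meeting $S$}}\bigl(w(C)-s\bigr).
\]
For $v\notin S$ we have
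$\Phi(S\cup\{v\})-\Phi(S)=\E[(w(C_v)-s)\mathbf 1\{C_v\cap S=\emptyset\}]$.
Let $S$ be an inclusion-minimal maximizer of $\Phi$ among the supersets of $S_0$.
Adding a vertex cannot increase $\Phi$, which gives the required inequality.

It remains to bound the size of $T=S\setminus S_0$, which we may assume is
nonempty. For $v\in T$, let $I_v$ be the event that $C_v\cap S=\{v\}$. Removing
$v$ strictly decreases $\Phi$, so $\E[w(C_v)\mid I_v]>s$. Let
$D=\bigcap_{v\in T}I_v$, which has positive probability because $\alpha<1$.

Fix $v\in T$. Let $g(C)$ be the probability that no vertex of $T\setminus\{v\}$
is joined to another vertex of $S$ by a path of open edges having no end in $C$.
Then $g$ is increasing, and on $I_v$ we have $\Pr[D\mid C_v]=g(C_v)$.
By~\eqref{eq:bhk},
\[
\E[w(C_v)\mid D]=\frac{\E[w(C_v)g(C_v)\mid I_v]}{\E[g(C_v)\mid I_v]}
\ge\E[w(C_v)\mid I_v]>s.
\]
On $D$ the clusters of the vertices of $T$ are disjoint. Summing over $v\in T$
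gives $w(V)>s|T|$.
\end{proof}

It follows at once that no network is much harder to seed than a union of
cliques.

\begin{cor}\label{cor:clique}
Let $\tau$ be the risk of a non-seed in $K_{d+1}$ with one seed. For all
$d\ge1$, $\alpha\in(0,1)$ and $c>1$, every graph with minimum degree at least $d$
has a set $S$ of fewer than $cn/(d+1)$ seeds with
$\mu_{-\infty}(S)\ge1-\frac{c}{c-1}\tau$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:sep} with unit weights, no initial seeds and $s=(d+1)/c$.
For $v\notin S$, Lemma~\ref{lem:clique} gives
\[
(d+1-s)\,q_v\le\E\bigl[(d+1-|C_v|)\mathbf 1\{C_v\cap S=\emptyset\}\bigr]
\le\E\max(d+1-|C_v|,0)\le d\tau.\qedhere
\]
\end{proof}

\subsection{Unequal degrees}

Corollary~\ref{cor:clique} holds everyone to the standard of the smallest degree.
We now hold each vertex to the standard of its own. Recall that
$h(G)=\sum_v1/(d_v+1)$.

\begin{theorem}\label{thm:degrees}
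For any graph $G$, any $\alpha\in(0,1)$, any $c>1$ and any
$0<\varepsilon\le1/4$, there is a seed set $S$ with
\[
|S|\le\frac{c}{1-\varepsilon}\,h(G)
+\frac{\alpha}{\varepsilon}\sum_{u\in V}d_u\,\beta^{\varepsilon d_u-2}
\qquad\text{and}\qquad
\max_v\rho_v\le(1+2\varepsilon)\frac{c}{c-1}.
\]
\end{theorem}
\begin{proof}
Let $w(u)=1/(d_u+1)$, and call a set \emph{light} if its weight is less than
$1-\varepsilon$. We first show that light sets have many boundary edges. Let
$C\ni v$ be light, and put $Y=C\setminus\{v\}$, $i=|Y|$ and
$M=\sum_{u\in Y}(d_u+1)$. By Cauchy--Schwarz,
$i^2\le w(Y)M\le(1-\varepsilon)M$. Since $C$ spans at most $i(i+1)/2$ edges,
\begin{equation}\label{eq:light}
\partial C\ge d_v+(M-i)-i(i+1)\ge d_v+\varepsilon M-2i
\ge d_v+\sum_{u\in Y}(\varepsilon d_u-2).
\end{equation}

Put $z_u=\alpha\beta^{\varepsilon d_u-2}$. Let $S_0$ consist of the vertices
whose neighbors have total $z$-value greater than $\varepsilon$. Then
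$|S_0|\le\varepsilon^{-1}\sum_ud_uz_u$. If $C_v=C$, then some spanning tree of
$C$ is open and all boundary edges of $C$ are closed. So for $v\notin S_0$,
inequality~\eqref{eq:light} gives
\[
\Pr[C_v\text{ is light and disjoint from }S_0]
\le\beta^{d_v}\sum_{T}\ \prod_{u\in V(T)\setminus\{v\}}z_u,
\]
where $T$ ranges over the subtrees of $G-S_0$ that contain $v$.

Let $Z_r$ be the maximum over $v\notin S_0$ of this sum, restricted to trees of
depth at most $r$ from $v$. Then $Z_0=1$. Deleting the root leaves, at each
neighbor $u$, either nothing or a tree rooted at $u$. Hence
\[
Z_{r+1}\le\max_{v\notin S_0}\prod_{u:\,uv\in E}(1+z_uZ_r)\le e^{\varepsilon Z_r}.
\]
Since $e^{\varepsilon(1+2\varepsilon)}\le e^{3\varepsilon/2}\le1+2\varepsilon$,
induction gives $Z_r\le1+2\varepsilon$ for all $r$.

Now extend $S_0$ to $S$ by Theorem~\ref{thm:sep}, with $s=(1-\varepsilon)/c$.
This set has the stated size. For $v\notin S$, Markov's inequality shows that
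$C_v$, conditioned on being seedless, is light with probability at least
$1-1/c$. Therefore $(1-1/c)\,q_v\le(1+2\varepsilon)\beta^{d_v}$.
\end{proof}

For fixed $\alpha$ and $\varepsilon$, the quantity
$d(d+1)\beta^{\varepsilon d-2}$ is bounded and tends to zero as $d\to\infty$. So
the second term in the budget is always $O_{\alpha,\varepsilon}(h(G))$, and it is
$o(h(G))$ when the minimum degree grows. This gives the following.

\begin{cor}\label{cor:degrees}
Fix $\alpha$. For each $\eta>0$, every graph has a set of
$O_{\alpha,\eta}(h(G))$ seeds under which all penalties are at most $1+\eta$. For
each $c>1$, as the minimum degree tends to infinity, $c\,h(G)$ seeds suffice to
make all penalties at most $\frac{c}{c-1}+o(1)$.
\end{cor}

In a disjoint union of cliques, $h(G)$ is the number of cliques, so fewer than
$h(G)$ seeds leave someone with no access at all. The growth of the penalty as
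$c\to1$ is also real. For $c=1+\frac1{r+1}$, Corollary~\ref{cor:degrees} gives
penalty $r+2+o(1)$, and the next example, where this budget amounts to $r$ seeds,
comes within a factor $O_\alpha(\log r)$.

\begin{prop}\label{prop:blowup}
Fix $\alpha$ and a sufficiently large integer $r$. For all large $d$ there is a
connected graph with minimum degree $d$ and $h(G)=r+o(1)$ in which any set of at
most $r$ seeds leaves a penalty of at least $\beta^2r/(2\ln r)$.
\end{prop}
\begin{proof}
Let $t\ge0$ be the largest integer with $\beta^{t+1}\ge(2\ln r)/r$. Take $r$
copies of $K_{d+1}$ and one more vertex, the hub, adjacent to $d-t$ vertices of
each copy. Then $h(G)=r+o(1)$ as $d\to\infty$. If some copy is seedless, its
vertices of degree $d$ have penalty at least $\beta^{-t}>\beta^2r/(2\ln r)$.

Otherwise each copy has exactly one seed and the hub is not a seed. The hub is
missed if, in each copy, either all edges to the hub or all edges at the seed are
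closed. These $r$ events are independent, and each has probability at least
$\beta^{d-t}+\beta^{d+1}-\beta^{2d-t}$. So the hub has penalty at least
$(1+\beta^{t+1}-\beta^d)^r$, which exceeds $r$ when $r$ and then $d$ are large.
\end{proof}

\section{Maximin Access}\label{sec:maximin}

For the maximin objective only the largest risk matters. Here we can find the
exact constants, and find the seeds efficiently. Throughout this section $G$ has
minimum degree at least $d$, where $d$ exceeds a sufficiently large absolute
constant, and $\ell=\ln d$.

\begin{theorem}\label{thm:main}
There are a constant $d_0$ and a randomized polynomial-time algorithm with the
following guarantee. Given $j\in\{1,2\}$ and a graph with minimum degree at least
$d\ge d_0$, with probability at least $1-1/n$ it returns a set $S$ of at most
$(j+9/\ell)\,n/d$ seeds such that
\[
q_v\le\beta^{d_v}+(2-j)\,\beta^{d}+\beta^{1.05d}
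\]
for every vertex $v$ and every $\alpha\in[\ell^5/d,1)$.
\end{theorem}

Before proving this, we show that it settles the worst case.

\begin{cor}\label{cor:stairs}
Fix $c>0$. Let $F(c,d,\alpha)$ be the supremum, over graphs of any size with
minimum degree at least $d$, of $\min_{|S|\le cn/d}\,(1-\mu_{-\infty}(S))$. As
$d\to\infty$, uniformly over $\alpha\in[\ell^5/d,1)$,
\[
F(c,d,\alpha)=
\begin{cases}
1&\text{if }c<1,\\
(2+o(1))\,(1-\alpha)^d&\text{if }1<c<2,\\
(1+o(1))\,(1-\alpha)^d&\text{if }c>2.
\end{cases}
\]
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, since
$\beta^{0.05d}\le e^{-\ell^5/20}$. For the lower bounds, take any number of
disjoint copies of $K_{d+1}$. Some copy receives at most $c(d+1)/d$ seeds. If
$c<1$, it receives none. If $c<2$, it receives at most one, and a non-seed is
missed whenever its own edges or the seed's edges are all closed, which has
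probability $2\beta^d-\beta^{2d-1}$. For any $c$, the copy contains a non-seed,
whose risk is at least $\beta^d$.
\end{proof}

Some lower bound on $\alpha$ is needed. At $\alpha=1/(2d)$, clusters in $K_{d+1}$
have bounded expected size, so a bounded number of seeds gives access $o(1)$.

\subsection{A maximin algorithm}

A vertex is missed when all boundary edges of some seedless set around it are
closed. The algorithm deals with sets of small boundary directly. It then runs
Myopic, whose role is to limit the \emph{number} of relevant sets of large
boundary.

\begin{defn}
A set $W$ is \emph{cheap} if $|W|\ge2$ and $\partial W\le1.1d$. A set $Z$ is
\emph{thin} if $\partial Z\le d/5$. An edge is \emph{fragile} if it is a boundary
edge of a thin set.
\end{defn}

\begin{defn}
A set $A$ is an \emph{atom} if $|A|\ge3$, $\partial A\le2.2d$, and every
partition of $A$ into two parts of size at least $3$ has more than $1.1d$ edges
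between the parts. A vertex of $A$ is \emph{interior} if it has at most $5$
neighbors outside $A$.
\end{defn}

Any set $W$ has $\partial W\ge|W|(d+1-|W|)$. This exceeds $2.2d$ for
$3\le|W|\le d-2$, and exceeds $1.1d$ for $|W|=2$. So cheap sets and atoms have at
least $d-1$ vertices. An atom has at most $2.2d/6$ non-interior vertices, and
hence at least $0.6d$ interior ones.

Every cheap set contains an atom. Indeed, suppose $|A|\ge3$ and
$\partial A\le2.2d$, but $A$ is not an atom. Then $A$ splits into parts $A_1,A_2$
of size at least $3$ with
$\partial A_1+\partial A_2\le\partial A+2.2d\le4.4d$. Pass to the part with the
smaller boundary and repeat.

\begin{algorithm}[t]
\caption{Cut-then-Myopic}\label{alg}
\begin{algorithmic}[1]
\Require Graph $G$, lower bound $d$ on its degrees, $j\in\{1,2\}$
\While{some cheap set $W$ contains no marked vertex}
  \State Find an atom $A\subseteq W$, add it to a list, and mark two of its
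  interior vertices
\EndWhile
\If{$j=2$}
  \State $S_1\gets$ the marked vertices
\Else
  \State In each listed atom $A$, pick an interior vertex $x_A$, with no fragile
  edge if possible
  \State $S_1\gets$ the vertices $x_A$
\EndIf
\State $S\gets S_1$ and $\gamma\gets\ell^3/d$
\Loop \Comment{Myopic, at rate $\gamma$}
  \State Estimate each access $p_v$ under $S$ from $O(\log n)$ fresh samples at
  rate $\gamma$
  \State \textbf{if} all estimates are at least $5/8$ \textbf{then return} $S$
  \State Add to $S$ a vertex with the smallest estimate
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} runs in polynomial time. To find an unmarked cheap set,
compute a minimum cut between each pair of unmarked vertices and the marked
vertices; in the first round, take $W=V$. To test or split a candidate atom $A$,
compute a minimum cut in $G[A]$ between each two disjoint triples. To test whether
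an edge is fragile, compute a minimum cut between its ends. Each loop has at most
$n+1$ rounds.

\subsection{Analysis of the algorithm}

\subsubsection{Small cuts}

\begin{lemma}\label{lem:small}
We have $|S_1|\le jn/(d-7)$. If $j=2$, every cheap set meets $S_1$. If $j=1$, the
cheap sets that avoid $S_1$ are pairwise disjoint, and each has at least $d$
boundary edges.
\end{lemma}
\begin{proof}
We begin with two observations about a set $Z$ with $\partial Z\le1.1d$.

First, say that $Z$ \emph{misplaces} a vertex if that vertex has at most $7$
neighbors on its own side of the cut $(Z,V\setminus Z)$. At most one vertex is
misplaced, because $2(d-7)-1>1.1d$. Moving that vertex to the other side leaves
at most $1.1d-(d-7)+7\le d/5$ boundary edges, and so produces a thin set.

Second, for any atom $A$, exactly one of $|A\setminus Z|\le2$ and
$|A\cap Z|\le2$ is true. In the former case we say that $Z$ \emph{holds} $A$. If
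$Z$ holds $A$, it misplaces any interior vertex of $A$ outside $Z$. If $Z$ does
not hold $A$, it misplaces any interior vertex of $A$ inside $Z$.

\emph{The number of atoms.} The set $W$ in line~1 holds no previously listed
atom, since it would misplace both marked vertices of that atom. So two listed
atoms share at most two vertices. Let the \emph{core} of an atom $A$ be the set
of its vertices with fewer than $d/3$ neighbors outside $A$. The core contains
the interior vertices and omits at most $6$ vertices of $A$, so it has size at
least $d-7$. A vertex in the cores of two listed atoms would have more than $d/3$
neighbors in their intersection. So the cores are disjoint, and at most
$n/(d-7)$ atoms are listed. Together with the stopping rule, this proves the size
bound and the case $j=2$.

\emph{Every cheap set holds a listed atom.} Suppose the cheap set $Z$ holds none.
By the stopping rule it contains a marked vertex $x$. It misplaces every marked
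vertex that it contains, so $x$ is the only one. Then $Z\setminus\{x\}$ is thin,
has at least $d-2$ vertices and contains no marked vertex. This contradicts the
stopping rule.

\emph{The case $j=1$.} The vertices $x_A$ are distinct, since they lie in
disjoint cores. Let $W$ be a cheap set that avoids $S_1$. It misplaces $x_A$ for
each listed atom $A$ that it holds, so it holds exactly one, say $A$, and
$Q=W\cup\{x_A\}$ is thin. Any atom held by $Q$ has more than two vertices in $W$
and is therefore held by $W$. So $A$ is also the only listed atom held by $Q$.

We claim that every thin set $Z$ either contains $Q$ or is disjoint from it.
Otherwise $Q\cap Z$ and $Q\setminus Z$ are nonempty and have at most $2d/5$
boundary edges each. They cannot be single vertices, so they are cheap, and each
holds a listed atom. Both of these atoms are held by $Q$, so both are $A$. But
two disjoint sets cannot hold the same atom. This proves the claim.

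Suppose $W'$ is another such cheap set, with thin set $Q'$, and that $W'$ meets
$W$. The claim gives $Q\subseteq Q'$ and $Q'\subseteq Q$. Hence
$W=Q\setminus S_1=W'$.

The claim also shows that no edge inside $Q$ is fragile, while every boundary
edge of $Q$ is. At least $0.6d-2-d/5>0$ interior vertices of $A$ lie in $Q$ and
meet no boundary edge of $Q$. These have no fragile edge, so neither does $x_A$.
Thus all neighbors of $x_A$ lie in $Q$, and
\begin{equation}\label{eq:exact}
\partial W=\partial Q+d_{x_A}\ge d.\qedhere
\end{equation}
\end{proof}

In particular, for either $j$ and any seed set containing $S_1$, every nonempty
seedless set has at least $d$ boundary edges.

\subsubsection{Myopic}

Next we show that the second loop adds only $o(n/d)$ seeds. The reason is that,
once the small cuts are handled, a vertex with low access is often in a seedless
cluster much larger than $d$.

\begin{lemma}\label{lem:medium}
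Suppose every nonempty seedless set has at least $d$ boundary edges. Then at rate
$\gamma=\ell^3/d$, every vertex $v$ satisfies
$\Pr[C_v\text{ is seedless and }|C_v|\le d\ell]\le1/8$.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the family of connected seedless sets of size at most $d\ell$
that contain $v$. Fix $W\in\mathcal W$ and put $b=\partial W\ge d$. We bound from
below the probability that $C_v=W$ in the union of two independent samples at the
smaller rate $\gamma_0=\ell^2/d$.

Starting from $W$, repeatedly delete a vertex with fewer than $d/4$ neighbors in
the current set. Each deletion lowers the number of boundary edges by more than
$d/2$, so there are at most $2b/d$ deletions. The remaining set $W'$ is empty or
induces a graph with minimum degree at least $d'=\lceil d/4\rceil$. A union bound
over cuts shows that a sample of $K_{d'+1}$ at rate $\gamma_0$ is disconnected
with probability at most $\sum_{i\ge1}(de^{-\ell^2/8})^i\le1/d$. So by
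Lemma~\ref{lem:clique}, each $u\in W'$ has $\E[1/|C_u|]\le5/d$ in the first
sample restricted to $G[W]$. The number $N=\sum_{u\in W}1/|C_u|$ of clusters in
this restricted sample therefore satisfies
\[
\E N\le 2b/d+5\ell\le7\ell b/d.
\]

Since $G[W]$ is connected, some $N-1$ edges join these clusters together. They
are all open in the second sample with probability at least $d^{-N}$. By Jensen's
inequality, the union of the two samples connects $G[W]$ with probability at
least $e^{-7\ell^2b/d}$. Independently, the boundary edges of $W$ are closed in
both samples with probability $(1-\gamma_0)^{2b}\ge e^{-3\ell^2b/d}$. The events
$C_v=W$ are disjoint, so
$\sum_{W\in\mathcal W}e^{-10\ell^2\partial W/d}\le1$. At rate $\gamma$, then,
\[
\Pr[C_v\in\mathcal W]\le\sum_{W\in\mathcal W}e^{-\ell^3\partial W/d}
\le e^{-(\ell^3-10\ell^2)}\le\tfrac18.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:myopic}
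With probability at least $1-1/n$, the second loop adds at most $8n/(d\ell)$
seeds and ends with every access at least $1/2$ at rate $\gamma$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, with probability at least $1-1/n$ all estimates in all
rounds are accurate to within $1/8$. Assume this. The stopping rule then gives
the claim about access.

Each added vertex has risk more than $1/4$ just before it is added. By
Lemma~\ref{lem:medium}, with probability at least $1/8$ its cluster is seedless
and has more than $d\ell$ vertices. So each addition raises, by at least $1/8$,
the expected number of clusters that contain a seed and have more than $d\ell$
vertices. That number never exceeds $n/(d\ell)$.
\end{proof}

\subsubsection{Large cuts}

It remains to turn moderate access at a small rate into near-perfect access at
every substantially larger rate.

\begin{defn}
A \emph{pocket} of $v$ is a connected seedless set $W\ni v$ such that every
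component of $G-W$ contains a seed.
\end{defn}

The next lemma needs no assumption on the degrees. The sequence in its proof is
a chained sequence in the manner of~\cite{est}.

\begin{lemma}\label{lem:count}
Let $0<\gamma\le1/4$, and suppose every vertex has access at least $1/2$ at rate
$\gamma$. Then for every $v\notin S$,
\[
\sum_{\text{pockets $W$ of $v$}}\gamma^{\,20\gamma\,\partial W}\le1.
\]
\end{lemma}
\begin{proof}
Fix a pocket $W$ and put $b=\partial W$. For $u\in W$ and $X\subseteq W$, let
$\pi(u,X)$ be the probability, at rate $\gamma$, that $u$ is joined to $X$ by an
open path inside $W$. Start from $x_1=v$ and write $X_i=\{x_1,\dots,x_i\}$.
Suppose some $u\in W$ has $\pi(u,X_i)<1/4$. Since $W$ is connected, we can choose
such a $u$ adjacent to a vertex $u'\in W$ with $\pi(u',X_i)\ge1/4$. Let
$x_{i+1}=u$. By Harris's inequality,
\[
\gamma/4\le\pi(x_{i+1},X_i)<1/4.
\]
The process ends with a set $X=X_m$ such that $\pi(u,X)\ge1/4$ for all $u\in W$.

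We claim that $m\le4\gamma b$. Each $x_i$ is joined to a seed with probability at
least $1/2$, and $W$ is seedless. So with probability at least $1/4$, the cluster
of $x_i$ within $G[W]$ meets an open boundary edge of $W$ and contains none of
$x_1,\dots,x_{i-1}$. The indices for which this happens have distinct clusters in
$G[W]$, and hence distinct open boundary edges. Taking expectations gives
$m/4\le\gamma b$. By Harris's inequality again, all of $X$ is connected inside
$W$ with probability at least $(\gamma/4)^m\ge\gamma^{8\gamma b}$.

Now take the union of $t=\lceil4\ln(1/\gamma)\rceil$ independent samples at rate
$\gamma$. In this union, each vertex of $W$ is joined to $X$ inside $W$ with
probability at least $1-(3/4)^t\ge1-\gamma$. Let $E_W$ be the event that, in the
union, every boundary edge of $W$ is closed and its end in $W$ is joined to $v$
inside $W$. There are at most $b$ such ends. Harris's inequality inside $W$, and
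the independence of the boundary edges, give
\[
\Pr[E_W]\ge\gamma^{8\gamma b}\,(1-\gamma)^{b}\,(1-\gamma)^{tb}
\ge\gamma^{20\gamma b}.
\]
The last step uses $1-\gamma\ge e^{-2\gamma}$ and $t+1\le6\ln(1/\gamma)$.

On $E_W$, the cluster $C_v$ lies in $W$ and contains the inner end of every
boundary edge. So $V\setminus W$ is exactly the union of the components of
$G-C_v$ that contain a seed. Thus $C_v$ determines $W$, and the events $E_W$ are
disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusion of Lemma~\ref{lem:myopic}. With Lemma~\ref{lem:small}, it
gives
\[
|S|\le\frac{jn}{d-7}+\frac{8n}{d\ell}\le\Bigl(j+\frac9\ell\Bigr)\frac nd.
\]
It also implies that every component of $G$ contains a seed.

Fix $v\notin S$ and $\alpha\ge\ell^5/d$. If $C_v$ is seedless, let $W$ be the
union of $C_v$ with the seedless components of $G-C_v$. Each of these components
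is adjacent to $C_v$, since it is not a component of $G$. So $W$ is a pocket of
$v$. Its boundary edges are boundary edges of $C_v$, and so are closed. Therefore
\[
q_v\le\sum_{\text{pockets $W$ of $v$}}\beta^{\partial W}.
\]

A pocket with $\partial W\le1.1d$ is either $\{v\}$ or cheap. The former
contributes $\beta^{d_v}$. By Lemma~\ref{lem:small}, there are at most $2-j$ cheap
pockets of $v$, each contributing at most $\beta^d$.

For the other pockets, note that for large $d$,
\[
\gamma^{20\gamma}\ge e^{-20\ell^4/d}\ge e^{-\alpha/25}\ge\beta^{1/25}.
\]
So Lemma~\ref{lem:count} gives $\sum_W\beta^{\partial W/25}\le1$, and the pockets
with $\partial W>1.1d$ contribute at most
$\beta^{(24/25)(1.1d)}\le\beta^{1.05d}$ in total.
\end{proof}

\subsection{Connected networks}

The extremal networks in Corollary~\ref{cor:stairs} are disconnected. The second
threshold survives if we insist on connectivity, although the constant below it
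changes.

\begin{prop}
Fix $\alpha$ and $1<c<2$. If the supremum in Corollary~\ref{cor:stairs} is
restricted to connected graphs with $n\ge2d$, it equals
$(2-\alpha+o(1))(1-\alpha)^d$ as $d\to\infty$.
\end{prop}
\begin{proof}
If Algorithm~\ref{alg} lists only one atom, run it with $j=2$. It uses at most
$2+8n/(d\ell)\le cn/d$ seeds and leaves risk at most $(1+o(1))\beta^d$. Otherwise
run it with $j=1$. The set $Q$ in~\eqref{eq:exact} holds only one listed atom, so
$Q\ne V$ and $\partial Q\ge1$. A cheap pocket then contributes at most
$\beta^{d+1}$, and every risk is at most $(1+\beta+o(1))\beta^d$.

For the lower bound, join at least $d$ copies of $K_{d+1}$ to a common hub, by one
edge each. Some copy $K$ receives at most one seed, so $K\setminus\{x\}$ is
seedless for some $x\in K$. This set has $d$ or $d+1$ boundary edges. A vertex of
degree $d$ in it is missed if these edges, or its own edges, are all closed. Its
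risk is therefore at least $\beta^d+\beta^{d+1}-\beta^{2d-1}$.
\end{proof}

\end{document}
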